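\documentclass[12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}
\newtheorem{Le}{Lemma}
\newtheorem{Co}{Corollary}
\newtheorem{Pro}{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\U}{\mathscr{U}^M_{\rm ad}}
\DeclareMathOperator{\id}{id}

\title{A short proof of the convergence of optimal controls
for the evolution equation governed by the hypergraph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit an optimal control problem for the heat equation
of the hypergraph $p$-Laplacian, $p>1$, in which the values at some vertices
are the controls and their time derivative obeys a prescribed $L^2$-bound.
Fukao, Ikeda and Uchida approximated this problem by a clique expansion and
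a penalty term. They proved that the approximate optimal controls are bounded
and converge along a subsequence to an optimal control of the original problem.
We derive their theorem from one inequality, whose right-hand side contains
the data and the exact solution but not the approximate solution.
This replaces the compactness argument for the states and the identification
of weak limits, and it also gives a convergence rate for the optimal values.
For $p>2$, we show by an example that their optimality identity for the
approximate problem can fail when the bound on the controls is active, and we
determine when it holds, provided that the exponent of the clique expansion
also exceeds $2$.
\end{abstract}

\section{Introduction}

\subsection{Hypergraph Laplacian and its Clique Expansion}

Let $G=(V,E,w)$ be a weighted hypergraph: $V=\{1,\dots,N\}$ is the set of
vertices, each hyperedge $e\in E$ is a subset of $V$ with at least two elements,
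and $w(e)>0$ is its weight. For $z\in\R^N$, we collect the differences along $e$
in the vector $\delta_e z:=(z_i-z_j)_{i,j\in e,\ i<j}$.
Throughout the paper $p\in(1,\infty)$ is fixed. Writing $|\cdot|_q$ for the
$\ell^q$-norm, we set
\begin{equation}\label{phi}
\varphi_q(z):=\frac1p\sum_{e\in E}w(e)\,|\delta_e z|_q^p
\quad(1<q\le\infty),\qquad \varphi:=\varphi_\infty .
\end{equation}
These functions are convex, continuous and nonnegative, and vanish at $0$.
The subdifferential
\[
\partial\varphi(z):=\{\eta\in\R^N;\
\eta\cdot(v-z)\le\varphi(v)-\varphi(z)\ \ \forall v\in\R^N\}
\]
is the \emph{hypergraph $p$-Laplacian} (see Yoshida \cite{Yos} and
Ikeda--Uchida \cite{IU}). It is set-valued in general.
For finite $q$, the function $\varphi_q$ is differentiable, and its gradient
$D\varphi_q$ is the approximation by \emph{clique expansion} used by
Fukao, Ikeda and Uchida \cite{FIU}. In their notation,
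$\varphi=\varphi_{G,p}$ and $\varphi_q=\varphi_{G,p,q}$.

\subsection{Setting of the Original and Approximate Control Problems}

Let $0<T<\infty$ and $N=n+m$ with $m\ge1$. Let $H$ be the orthogonal projection
of $\R^N$ onto the last $m$ coordinates and let $Q:=\id-H$.
We write $\|\cdot\|$ for the Euclidean norm, $L^2$ and $W^{1,2}$ for the usual
spaces of $\R^N$-valued functions on $(0,T)$, and $\|\cdot\|_2$,
$\|\cdot\|_\infty$ for the $L^2$-norm and the supremum norm in time.
The controls and, for $M>0$, the admissible controls are
\[
\CC:=\{a\in W^{1,2};\ Ha=a\},\qquad
\U:=\{a\in\CC;\ \|a'\|_2^2\le M\}.
\]
By \emph{data} we mean a triple $(a,h,x_0)\in\CC\times L^2\times\R^N$ with
$Hx_0=a(0)$. Let $I_{K_a(t)}$ be the indicator function of
$K_a(t):=\{z\in\R^N;\ Hz=a(t)\}$. The state equation is
\begin{equation}\label{P}\tag{P}
x'+\partial\varphi(x)+\partial I_{K_a(t)}(x)\ni h,\qquad x(0)=x_0 .
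\end{equation}
Since $K_a(t)$ is a translate of $\ker H$, the set $\partial I_{K_a(t)}(z)$ is
the range of $H$ if $z\in K_a(t)$ and is empty otherwise. Thus a solution to
\eqref{P} is a function $x\in W^{1,2}$ with $x(0)=x_0$ such that, for some
$\eta\in L^2$,
\begin{equation}\label{P2}
Hx=a,\qquad x'=Q(h-\eta)+a',\qquad \eta\in\partial\varphi(x)
\qquad\text{a.e. in }(0,T).
\end{equation}
For $1<q<\infty$ and $\lambda>0$, the approximate equation is
\begin{equation}\label{Pq}\tag{P$^{q,\lambda}$}
x'+D\varphi_q(x)+\frac1\lambda(Hx-a)=h,\qquad x(0)=x_0 .
\end{equation}
The following fact is needed to define the control problems.
For \eqref{P} it is \cite[Theorem 3.1]{FIU0}, which \cite{FIU} takes as given.
A proof is included in the Appendix.

\begin{Pro}\label{WP}
For any data, each of \eqref{P} and \eqref{Pq} has exactly one solution in $W^{1,2}$.
\end{Pro}

In the control problems we fix $h,x_*\in L^2$, $z_*\in\R^N$ and $y_0\in\ker H$.
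For $a\in\CC$, let $\Lambda(a)$ and $\Lambda^{q,\lambda}(a)$ be the solutions to
\eqref{P} and \eqref{Pq} with the data $(a,h,y_0+a(0))$. The costs are
\begin{align*}
J(a)&:=\frac12\|\Lambda(a)-x_*\|_2^2+\frac12\|a\|_2^2,\\
J^{q,\lambda}(a)&:=\frac12\|\Lambda^{q,\lambda}(a)-x_*\|_2^2+\frac12\|a\|_2^2
+\frac\lambda2\|\Lambda^{q,\lambda}(a)(T)-z_*\|^2+\frac\lambda2\|a(0)\|^2 .
\end{align*}
An \emph{optimal control} of a cost is a minimizer of it over $\U$.

\subsection{Known Results and Aim of This Paper}

The theory in \cite{FIU} leads up to the following convergence theorem
\cite[Theorem 5]{FIU}. For $p>1$ and $M>0$, the optimal controls of
$J^{q,\lambda}$ with $q>1$ and $0<\lambda<1$ are bounded in $W^{1,2}$, and a
subsequence of them tends to an optimal control of $J$ as $q\to\infty$ and
$\lambda\to0$. Its main ingredient is the convergence of the states
\cite[Theorem 1]{FIU}.

The proof in \cite{FIU}, which is the only one we know of, starts from two
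a priori estimates for the approximate states. It then extracts limits of the
states, the gradients and the penalty terms, and identifies the last two through
the $L^2$-realization of subdifferentials. A second argument of this type
provides an optimal control of $J$ \cite[Proposition 2]{FIU}.
For general convergence theories of subdifferential operators and of the
associated control problems, see Attouch \cite{Att} and Yamazaki \cite{Yam}.

Our aim is to replace these steps with one inequality, Lemma \ref{Key}.
We shift the exact solution by an explicit function, so that it has the initial
value, the control and the free part of the force of the approximate problem.
When we test the difference of the equations, the approximate solution drops out
of the upper bound because $\varphi\le\varphi_q$. Hence it need not be estimated
beforehand, and only the controls require a subsequence.
We obtain \cite[Theorems 1 and 5]{FIU} under their original hypotheses as
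Theorems \ref{States} and \ref{Main}. The existence of an optimal control of $J$
is part of the conclusion. Gronwall's inequality and a weak limit of gradients
occur only in the Appendix.

The tools are classical. Adding the subgradient inequalities of two ordered
convex functions is a standard way to estimate a regularization error
(see \cite{GLT}). The closest precedent is the appendix of \cite{FIU}, where it
is applied to the resolvents of $\partial\varphi$ and $D\varphi_q$
\cite[Theorem 8]{FIU}. The controls are subtracted before testing in
\cite[Theorem 4.1]{FIU0}; that estimate compares two solutions to \eqref{P} and
involves bounds for both, as well as the $L^1$-distance of the forces.
Absorbing a multiplier into the penalty term is familiar from the Yosida
approximation \cite{Bre} and from penalty methods \cite{Bab}
(see \cite{CMR} for penalized Dirichlet control problems).
Subtracting a primitive of the force is also a common device.
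Our contribution is to combine them in Lemma \ref{Key}.

The paper \cite{FIU} also states that, for $p,q>3$, an optimal control $a$ of
$J^{q,\lambda}$ and its adjoint state $\gamma$ satisfy $a=H\gamma$
\cite[Theorem 4]{FIU}. This statement and its consequence
\cite[Corollary 2]{FIU} are false without a further assumption
(Proposition \ref{Counter}), so we prove a corrected version instead.
For $p,q>2$, the control $a$ is a projection of $H\gamma$ onto $\U$, and the
identity holds exactly when $H\gamma\in\U$ (Theorem \ref{Opt}).
The convergence theorem does not depend on this point.

Section 2 treats the states and Section 3 the approximate control problem.
In Section 4 we prove the main theorem and give the rate and the counterexample.

\section{Approximated Equations and Their Convergence}

\subsection{Elementary Properties of the Clique Expansion}

\begin{Le}\label{Basic}
Let $\nu:=N^2$. For $1<q\le\infty$, $z\in\R^N$ and $\zeta\in\partial\varphi_q(z)$,
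\begin{gather}
\varphi(z)\le\varphi_q(z)\le\nu^{p/q}\varphi(z),\label{sand}\\
\|\zeta\|\le\nu^p\max\{\varphi(v);\ \|v\|\le\|z\|+1\}.\label{grad}
\end{gather}
If $k\in\{1,2\}$, $p>k$ and $k<q<\infty$, then $\varphi_q$ is of class $C^k$.
\end{Le}

\begin{proof}
The vector $\delta_ez$ has at most $\nu$ entries, so
$|\delta_ez|_\infty\le|\delta_ez|_q\le\nu^{1/q}|\delta_ez|_\infty$.
This gives \eqref{sand}. If $\zeta\ne0$, the subgradient inequality and
$\varphi_q\ge0$ give $\|\zeta\|\le\varphi_q(z+\zeta/\|\zeta\|)$, and \eqref{grad}
follows. Finally, $|\cdot|_q^p$ is $C^k$ away from the origin and homogeneous of
degree $p>k$. Its derivatives of order at most $k$ therefore tend to $0$ at the
origin, so it is $C^k$ everywhere.
\end{proof}

\subsection{Comparison with the Exact Solution}

\begin{Le}\label{Key}
Let $x$ solve \eqref{P} with the data $(a,h,x_0)$ and let $\eta$ be as in
\eqref{P2}. Let $\tilde x$ solve \eqref{Pq} with the data
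$(\tilde a,\tilde h,\tilde x_0)$. Define
\[
r(t):=\tilde a(t)-a(t)+Q(\tilde x_0-x_0)+\int_0^tQ(\tilde h-h)\,ds,
\qquad g:=H(\tilde h-\eta)-\tilde a' .
\]
Then
\begin{equation}\label{key}
\|\tilde x-x-r\|_\infty^2\le\frac\lambda2\|g\|_2^2
+2\int_0^T\bigl(\varphi_q(x+r)-\varphi(x)-\eta\cdot r\bigr)\,dt .
\end{equation}
\end{Le}

\begin{proof}
By \eqref{P2} and the definition of $r$,
\[
(x+r)(0)=\tilde x_0,\qquad H(x+r)=\tilde a,\qquad
(x+r)'=Q(\tilde h-\eta)+\tilde a'=\tilde h-\eta-g .
\]
Hence $u:=\tilde x-x-r$ satisfies $u(0)=0$, $Hu=H\tilde x-\tilde a$ and
\[
u'=\eta-D\varphi_q(\tilde x)+\Bigl(g-\frac1\lambda Hu\Bigr).
\]
We multiply each of the three terms by $u$. The two subgradient inequalities,
and Young's inequality with $g=Hg$, give
\begin{align*}
\eta\cdot u&\le\varphi(\tilde x)-\varphi(x)-\eta\cdot r,\\
-D\varphi_q(\tilde x)\cdot u&\le\varphi_q(x+r)-\varphi_q(\tilde x),\\
\Bigl(g-\frac1\lambda Hu\Bigr)\cdot u
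&=g\cdot Hu-\frac1\lambda\|Hu\|^2\le\frac\lambda4\|g\|^2 .
\end{align*}
Since $\varphi(\tilde x)\le\varphi_q(\tilde x)$, their sum yields
\[
\frac12\frac{d}{dt}\|u\|^2\le\frac\lambda4\|g\|^2
+\varphi_q(x+r)-\varphi(x)-\eta\cdot r .
\]
The right-hand side is nonnegative, because
$\varphi_q(x+r)\ge\varphi(x+r)\ge\varphi(x)+\eta\cdot r$.
Its integral over $(0,t)$ is thus at most its integral over $(0,T)$,
which proves \eqref{key}.
\end{proof}

When the two sets of data coincide, $r=0$, and \eqref{key} and \eqref{sand} give
\begin{equation}\label{same}
\|\tilde x-x\|_\infty^2\le\frac\lambda2\|H(h-\eta)-a'\|_2^2
+2(\nu^{p/q}-1)\int_0^T\varphi(x)\,dt .
\end{equation}

\subsection{Convergence of Solutions}

\begin{Th}\label{States}
Let $p>1$, $1<q^i\to\infty$ and $0<\lambda^i\to0$. Let $(a^i,h^i,x_0^i)$ and
$(a,h,x_0)$ be data such that $a^i\to a$ uniformly and weakly in $W^{1,2}$,
$h^i\to h$ weakly in $L^2$, and $x_0^i\to x_0$.
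Let $x^i$ solve \eqref{Pq} with $(q,\lambda)=(q^i,\lambda^i)$ and the data
$(a^i,h^i,x^i_0)$, and let $x$ solve \eqref{P} with the data $(a,h,x_0)$.
Then $x^i\to x$ uniformly on $[0,T]$ and weakly in $W^{1,2}$.
\end{Th}

\begin{proof}
Apply Lemma \ref{Key} to $\tilde x=x^i$, and write $r^i,g^i$ for $r,g$.
Note that $x$ and $\eta$ do not depend on $i$.
The sequences $h^i$ and $(a^i)'$ are bounded in $L^2$, and hence so is $g^i$.
The functions $t\mapsto\int_0^t(h^i-h)\,ds$ tend to $0$ pointwise and are
uniformly $1/2$-H\"older continuous, so they tend to $0$ uniformly.
Thus $\|r^i\|_\infty\to0$, and \eqref{sand} shows that
$\varphi_{q^i}(x+r^i)\to\varphi(x)$ uniformly.
The right-hand side of \eqref{key} therefore tends to $0$, and
$\|x^i-x\|_\infty\to0$.

For the weak convergence, it remains to bound $(x^i)'$ in $L^2$.
The function $v:=x^i-a^i$ satisfies $Hv(0)=0$ and
\[
v'+\frac1{\lambda^i}Hv=F^i:=h^i-(a^i)'-D\varphi_{q^i}(x^i).
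\]
Testing by $v'$ gives
$\|v'\|_2^2+\|Hv(T)\|^2/(2\lambda^i)\le\|F^i\|_2\|v'\|_2$, so
$\|v'\|_2\le\|F^i\|_2$. By the uniform convergence of $x^i$ and \eqref{grad},
the sequence $F^i$ is bounded in $L^2$.
\end{proof}

\section{Optimal Controls of the Approximated Equation}

In this section $1<q<\infty$ and $\lambda>0$ are fixed.
Here and in Section 4 we use the following consequence of the Arzel\`a--Ascoli
theorem and of weak compactness in Hilbert spaces.
\begin{itemize}
\item[(C)] A sequence in $\U$ which is bounded in $L^2$ is bounded in $W^{1,2}$.
It has a subsequence converging uniformly and weakly in $W^{1,2}$, and the limit
belongs to $\U$, since this set is closed and convex.
\end{itemize}

\begin{Le}\label{Lip}
For $a,b\in\CC$,
\[
\|\Lambda^{q,\lambda}(a+b)-\Lambda^{q,\lambda}(a)\|_\infty^2
\le\|b(0)\|^2+\frac1{2\lambda}\|b\|_2^2 .
\]
\end{Le}

\begin{proof}
The difference $u$ of the two solutions satisfies $u(0)=b(0)$.
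By the monotonicity of $D\varphi_q$,
\[
\frac12\frac d{dt}\|u\|^2\le\frac1\lambda(b-Hu)\cdot Hu\le\frac1{4\lambda}\|b\|^2.
\qedhere
\]
\end{proof}

\begin{Th}[{\cite[Theorem 2]{FIU}}]\label{Exist}
For $p,q>1$ and $\lambda,M>0$, the cost $J^{q,\lambda}$ has an optimal control.
\end{Th}

\begin{proof}
A minimizing sequence is bounded in $L^2$, so (C) applies to it.
By Lemma \ref{Lip}, $J^{q,\lambda}$ is continuous with respect to uniform convergence.
\end{proof}

We turn to the optimality condition, which is not used in the proof of the main
theorem. Let $p,q>2$, $a\in\CC$, $x:=\Lambda^{q,\lambda}(a)$ and
$A(t):=D^2\varphi_q(x(t))$. As in \cite{FIU}, the \emph{adjoint state} of $a$ is
the solution $\gamma\in W^{1,2}$ to the linear problem
\begin{equation}\label{adj}
-\gamma'+A\gamma+\frac1\lambda H\gamma=-\frac1\lambda(x-x_*),
\qquad\gamma(T)=z_*-x(T).
\end{equation}
We equip $\CC$ with the inner product
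$\langle a,b\rangle_\lambda:=\int_0^Ta\cdot b\,dt+\lambda\,a(0)\cdot b(0)$.
For $p,q>3$, inequality \eqref{VI} below appears within the proof of
\cite[Theorem 4]{FIU}. We obtain it by the usual adjoint calculation
(see \cite{Lio}), applied directly to a difference of states.

\begin{Th}\label{Opt}
Let $p,q>2$ and $\lambda,M>0$. Let $a$ be an optimal control of $J^{q,\lambda}$
and $\gamma$ its adjoint state. Then
\begin{equation}\label{VI}
\langle a-H\gamma,\,b-a\rangle_\lambda\ge0\qquad\forall b\in\U,
\end{equation}
that is, $a$ is the projection of $H\gamma$ onto $\U$ with respect to
$\langle\cdot,\cdot\rangle_\lambda$. In particular, $a=H\gamma$ if and only if
$H\gamma\in\U$, and this is the case whenever $\|a'\|_2^2<M$.
\end{Th}

\begin{proof}
Let $c\in\CC$, $s>0$ and $u:=\Lambda^{q,\lambda}(a+sc)-x$.
Then $u(0)=sc(0)$, and $\|u\|_\infty=O(s)$ by Lemma \ref{Lip}.
Since $D^2\varphi_q$ is uniformly continuous on bounded sets,
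\[
u'+Au+\frac1\lambda(Hu-sc)=o(s)\qquad(s\to0)
\]
uniformly in time. As $A$ and $H$ are symmetric, this and \eqref{adj} give
\[
\lambda(\gamma\cdot u)'=(x-x_*)\cdot u+s\,\gamma\cdot c+o(s).
\]
Integrating over $(0,T)$ and using $c=Hc$, we get
\[
\int_0^T(x-x_*)\cdot u\,dt+\lambda\,(x(T)-z_*)\cdot u(T)
=-s\langle H\gamma,c\rangle_\lambda+o(s).
\]
Expanding the squares in the cost, we conclude that
\[
J^{q,\lambda}(a+sc)-J^{q,\lambda}(a)=s\langle a-H\gamma,c\rangle_\lambda+o(s).
\]
For $c=b-a$ with $b\in\U$ and $s\le1$, the left-hand side is nonnegative because
$\U$ is convex. This proves \eqref{VI}.

If $b:=a+\varepsilon(H\gamma-a)$ belongs to $\U$ for some $\varepsilon>0$, then
\eqref{VI} forces $a=H\gamma$. We may take $\varepsilon=1$ when $H\gamma\in\U$,
and a small $\varepsilon$ when $\|a'\|_2^2<M$.
Conversely, $a=H\gamma$ implies $H\gamma\in\U$.
\end{proof}

\section{Convergence of Optimal Controls}

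We now prove the main theorem. The final comparison of costs is the standard
one, also used in \cite{FIU}.

\begin{Th}\label{Main}
Let $p>1$ and $M>0$. For each $1<q<\infty$ and $0<\lambda<1$, let $a^{q,\lambda}$
be any optimal control of $J^{q,\lambda}$. Then the family $\{a^{q,\lambda}\}$ is
bounded in $W^{1,2}$, with a bound independent of these choices.
Whenever $q^i\to\infty$ and $\lambda^i\to0$, a subsequence of
$a^{q^i,\lambda^i}$ converges, uniformly on $[0,T]$ and weakly in $W^{1,2}$,
to an optimal control of $J$. In particular, $J$ has an optimal control.
\end{Th}

\begin{proof}
Apply \eqref{same} to the control $0\in\U$. Since $\lambda<1$ and
$\nu^{p/q}\le\nu^p$, it bounds $\|\Lambda^{q,\lambda}(0)\|_\infty$ independently
of $q$ and $\lambda$. Hence
\[
\frac12\|a^{q,\lambda}\|_2^2\le J^{q,\lambda}(a^{q,\lambda})\le J^{q,\lambda}(0)\le R
\]
with a constant $R$ independent of $q$ and $\lambda$. Together with
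$\|(a^{q,\lambda})'\|_2^2\le M$, this is the asserted bound.

By (C), a subsequence of $a^i:=a^{q^i,\lambda^i}$ converges in the stated sense
to some $a^\star\in\U$. Let $b\in\U$. We apply the uniform convergence in
Theorem \ref{States} to this subsequence and to the constant sequence $b$.
The two terms of the cost with the factor $\lambda^i$ tend to $0$, and so
\[
J(a^\star)=\lim_{i\to\infty}J^{q^i,\lambda^i}(a^i)
\le\lim_{i\to\infty}J^{q^i,\lambda^i}(b)=J(b).\qedhere
\]
\end{proof}

Since Lemma \ref{Key} is quantitative, we also obtain a rate for the values.

\begin{Co}\label{Rate}
In the setting of Theorem \ref{Main}, there is a constant $C$, independent of
$q$, $\lambda$ and the choice of $a^{q,\lambda}$, such that
\[
\Bigl|\min_{\U}J^{q,\lambda}-\min_{\U}J\Bigr|
+\Bigl(J(a^{q,\lambda})-\min_{\U}J\Bigr)\le C\Bigl(\lambda+\frac1q\Bigr)^{1/2}.
\]
\end{Co}

\begin{proof}
Let $B$ consist of one optimal control of $J$ and all optimal controls of all
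$J^{q,\lambda}$ with $q>1$ and $0<\lambda<1$. By Theorem \ref{Main}, $B$ is
bounded in $W^{1,2}$. By \eqref{apriori} in the Appendix and \eqref{grad}, the
solution $\Lambda(a)$ and its section $\eta$ are bounded uniformly in $a\in B$.
Convexity of $s\mapsto\nu^{ps}$ gives $\nu^{p/q}-1\le(\nu^p-1)/q$.
Hence \eqref{same} yields
$\|\Lambda^{q,\lambda}(a)-\Lambda(a)\|_\infty^2\le C_1(\lambda+1/q)$ on $B$, and so
\[
d:=\sup_{a\in B}|J^{q,\lambda}(a)-J(a)|\le C_2(\lambda+1/q)^{1/2}.
\]
Both minima are attained in $B$. They therefore differ by at most $d$, and
$J(a^{q,\lambda})-\min_{\U}J\le2d$.
\end{proof}

Finally, we show that the projection in Theorem \ref{Opt} cannot be omitted,
whatever the hypergraph and the constant $M$ are.

\begin{Pro}\label{Counter}
Let $p>2$, $M>0$, $h=x_*=0$, $y_0=0$ and $Hz_*\ne0$.
Let $2<q^i\to\infty$ and $0<\lambda^i\to0$, let $a^i$ be any optimal control of
$J^{q^i,\lambda^i}$, and let $\gamma^i$ be its adjoint state. Then
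\[
\|a^i\|_\infty\to0,\qquad H\gamma^i(T)\to Hz_*\ne0 .
\]
Thus $a^i\ne H\gamma^i$ and $\|(a^i)'\|_2^2=M$ for all large $i$, and $H\gamma^i$
does not converge uniformly to the limit of $a^i$.
\end{Pro}

\begin{proof}
We have $\Lambda(0)=0$, so $J(0)=0$, and $0$ is the only optimal control of $J$.
By Theorem \ref{Main}, applied to every subsequence, $a^i\to0$ uniformly and
weakly in $W^{1,2}$. By Theorem \ref{States},
$x^i:=\Lambda^{q^i,\lambda^i}(a^i)\to0$ uniformly.
The terminal condition in \eqref{adj} gives
$H\gamma^i(T)=Hz_*-Hx^i(T)\to Hz_*$. Hence $a^i\ne H\gamma^i$ for large $i$,
and Theorem \ref{Opt} then shows that $\|(a^i)'\|_2^2=M$.
\end{proof}

\begin{Rem}
For $p>3$, Proposition \ref{Counter} contradicts Theorem 4 and Corollary 2 of
\cite{FIU}. The proof given there inserts
$b=\varepsilon H\gamma+(1-\varepsilon)a$ into \eqref{VI}, and deduces $b\in\U$
by convexity from $\varepsilon H\gamma\in\U$ and $a\in\U$.
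However, these two functions enter $b$ with the coefficients $1$ and
$1-\varepsilon$, whose sum exceeds $1$.
\end{Rem}

\begin{Rem}
Requiring $z_*=x_*(T)$ does not restore the identity. Keep $h=0$, $y_0=0$ and
$Hz_*\ne0$, and take a continuous $x_*$ with $x_*(T)=z_*$.
Along a subsequence given by Theorem \ref{Main},
$H\gamma^i(T)-a^i(T)\to Hz_*-2a^\star(T)$.
From $J(a^\star)\le J(0)$ we get $\|a^\star\|_2\le\|x_*\|_2$, and
\[
\|a^\star\|_\infty^2\le T^{-1}\|a^\star\|_2^2+2\sqrt M\,\|a^\star\|_2 .
\]
Hence the limit is nonzero if $\|x_*\|_2$ is small enough.
\end{Rem}

\appendix
\section{Appendix: Solvability of the State Equations}

We use Peano's theorem in the following form. If $F$ is continuous on
$[0,T]\times\R^d$ and $k$ is integrable, then the initial value problem for
$y'=F(t,y)+k(t)$ has a local solution, which can be continued to $[0,T]$ as long
as it stays bounded. This is the classical statement \cite[Chapter 1]{CL} for the
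unknown $y(t)-\int_0^tk\,ds$.

\begin{proof}[Proof of Proposition \ref{WP}]
Since $D\varphi_q(z)\cdot z\ge\varphi_q(z)\ge0$, a local solution to \eqref{Pq}
satisfies $\frac12\frac d{dt}\|x\|^2\le\|h+a/\lambda\|\,\|x\|$.
It is therefore bounded and global, and $x'\in L^2$ by the equation.
It is unique because $D\varphi_q+H/\lambda$ is monotone.

For \eqref{P}, let $q=2,3,\dots$ and solve, in the space $\ker H$,
\[
y_q'=Q(h-\eta_q),\qquad\eta_q:=D\varphi_q(y_q+a),\qquad y_q(0)=Qx_0 .
\]
By convexity and \eqref{sand},
$-\eta_q\cdot y_q\le\varphi_q(a)\le\nu^p\varphi(a)$. Hence
$\frac d{dt}\|y_q\|^2\le2\nu^p\varphi(a)+\|h\|^2+\|y_q\|^2$.
By Gronwall's inequality, $y_q$ is global and
\[
\|y_q\|_\infty^2\le
L:=e^T\Bigl(\|Qx_0\|^2+\|h\|_2^2+2\nu^p\int_0^T\varphi(a)\,dt\Bigr).
\]
By \eqref{grad}, $\eta_q$ is uniformly bounded, so $y_q$ is bounded in $W^{1,2}$.
Along a subsequence, $y_q+a\to x$ uniformly and weakly in $W^{1,2}$, and
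$\eta_q\to\eta$ weakly in $L^2$. Then $x(0)=x_0$, $Hx=a$, $x'=Q(h-\eta)+a'$ and
\begin{equation}\label{apriori}
\|x\|_\infty\le\|a\|_\infty+\sqrt L .
\end{equation}
For $z\in\R^N$ and a measurable set $S\subset(0,T)$, we integrate
$\eta_q\cdot(z-y_q-a)\le\varphi_q(z)-\varphi_q(y_q+a)$ over $S$ and let
$q\to\infty$. By \eqref{sand},
\[
\int_S\eta\cdot(z-x)\,dt\le\int_S\bigl(\varphi(z)-\varphi(x)\bigr)\,dt .
\]
As $S$ is arbitrary, the integrands satisfy the same inequality a.e.
Letting $z$ run through a countable dense set, we obtain
$\eta\in\partial\varphi(x)$ a.e., so $x$ solves \eqref{P}.

If $(x_1,\eta_1)$ and $(x_2,\eta_2)$ satisfy \eqref{P2} with the same data, then
$x_1-x_2\in\ker H$. Therefore
$\frac12\frac d{dt}\|x_1-x_2\|^2=-(\eta_1-\eta_2)\cdot(x_1-x_2)\le0$,
and $x_1=x_2$.
\end{proof}

\end{document}
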